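# Reconstruction Exponents of Full-Rank and Spectral Graph Diffusion, Sharp up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Mo and Pan compare graph diffusion models by their reconstruction error, the distance between the outputs of the exact and the learned reversed time SDE under the same noise. For graphs with $n$ nodes they give upper bounds with growth $\exp(n^2)$ for full-rank diffusion and $\exp(n)$ for spectral diffusion. We show that, for the variance-preserving SDE, the worst-case exponents are $n$ and $\sqrt n$, up to logarithmic factors. The statements concern simple labelled graphs for the full-rank model and graphs with weights in $[0,2n]$ for the spectral model. Score matching errors of $\exp(-Cn\log n)$ and $\exp(-C\sqrt n\log n)$, respectively, keep the reconstruction error below one with probability $0.9$. If the forward process ends at signal-to-noise ratio at most $1/n$, then errors of $\exp(-n/\log^Cn)$ and $\exp(-\sqrt n/\log^Cn)$ do not suffice. In our examples the learned score is the exact score of a minutely reweighted data distribution.

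## 1 Introduction

A score-based graph model turns noise into a graph by solving a reversed time stochastic differential equation (SDE). The full-rank model GDSS [2] runs this SDE on the adjacency matrix. The spectral model GSDM of Luo, Mo and Pan [1] runs it on the eigenvalues.

The theoretical case for the spectral model is Proposition 2 of [1]. It drives the exact and the learned SDE by one Brownian motion, and bounds the mean squared distance between their outputs by a multiple of the score matching error. The announced multipliers are $O(n^2\exp(n^2))$ for the full-rank model and $O(n\exp(n))$ for the spectral model.

Two upper bounds do not separate two models. Both come from Grönwall's inequality, which charges the largest expansion rate at every moment. A typical trajectory leaves each unstable region quickly, so the exponential factors could be artifacts of the proof. We determine how far they can be reduced. Our contributions are the following.

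- **Upper bound.** For data of polynomially bounded radius in $\mathbb R^d$, score error $\exp(-C\sqrt d\log d)$ suffices to reproduce the exact output to within distance one, with probability $0.9$ (Proposition 1).
- **Lower bound.** Our main result is a distribution on $\{\pm1\}^d$ for which score error $\exp(-\sqrt d/\log^Cd)$ changes the output with probability tending to one. It requires the terminal signal-to-noise ratio to be at most $d^{-1/2}$ (Proposition 2).
- **Separation.** For the graph classes and schedules in the abstract, the two exponents are $n$ and $\sqrt n$ up to logarithms (Corollary 1). Both exponents of [1] can be replaced by their square roots, and by no smaller power.

## 2 Related Work

Most guarantees for diffusion models concern the law of the output. Girsanov's theorem controls this law without any exponential loss [3], [4], and Giapitzakis et al. [5] study how sharp such bounds are. Zhou [6] shows that score errors in the tails can destroy Wasserstein convergence of discretized samplers. In our examples there is no discretization, and the two output laws are nearly equal.

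Comparisons under common noise address the reproducibility of individual samples, which has been observed empirically [12]. For Gaussian mixtures, Mikulincer and Shenfeld [7] bound the derivative of the Brownian transport map, and Chewi, Pooladian and Zhang [8] prove stability of the probability flow map. Their constants are exponential in the squared radius of the mixture. Sarkar [10] analyzes amplification near the boundary between modes. Klartag and Lehec [9] couple exponential tilts through common noise in the log-concave case, and this is the coupling we use. El Alaoui, Montanari and Sellke [11] rule out stable samplers through disorder chaos, where the target law itself moves substantially. We know of no published superpolynomial lower bound for the reconstruction problem of [1].

Our proofs use stochastic localization [13], [14] and the covariance identity exploited in [4]. The lower bound also borrows successive decoding from sparse superposition codes [15], Sellke's threshold construction for epidemics [16], and the Jensen argument for soft covering [17]. The covariance expansion is of Plefka's type [19], and we prove it by conditional expectations in the manner of Chatterjee [18].

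## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$ norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The restriction of a vector $v$ to an index set $R$ is $v_R$. The letters $c,C$ denote positive absolute constants.

### 3.2 Score-based Diffusion and Reconstruction

Let $X\sim\mu$ be a bounded random vector in $\mathbb R^d$, and let $\sigma_s$ be a positive continuous noise schedule. The forward process is

$$dZ_s=-\tfrac12\sigma_s^2Z_s\,ds+\sigma_s\,dB_s,\qquad Z_0=X,\quad s\in[0,1].$$

Let $p_s$ be its density and put $\alpha_s=\exp(-\frac12\int_0^s\sigma_r^2dr)$. The signal-to-noise ratio is $t(s)=\alpha_s^2/(1-\alpha_s^2)$, and $t_*=t(1)$ is its terminal value.

A *score estimate* is a measurable function $S(z,s)$ that is Lipschitz in $z$ and bounded at $z=0$, uniformly for $s$ in compact subsets of $(0,1]$. Its score matching error is

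$$\mathcal E=\int_0^1\sigma_s^2\,\mathbb E|S(Z_s,s)-\nabla\log p_s(Z_s)|^2\,ds .$$

Let $\bar Z$ and $\hat Z$ solve the reversed time SDE with scores $\nabla\log p_s$ and $S$, respectively. They share the Brownian motion and the starting point, which has law $p_1$. The *reconstruction error* is $|\bar Z_0-\hat Z_0|$, taken to be infinite if $\hat Z_s$ has no limit at $s=0$.

Let $m_t(y)$ and $K_t(y)$ be the mean and covariance of the probability measure proportional to $e^{y\cdot x-t|x|^2/2}\mu(dx)$. The following facts are standard [4], [13], [14].

**Lemma 3.1 (Localization Form).** *Use the variables $t=t(s)$ and $y=\alpha_sz/(1-\alpha_s^2)$, and put $\hat m_t(y)=(z+(1-\alpha_s^2)S(z,s))/\alpha_s$.*

1. *The two reversed SDEs become $dY_t=m_t(Y_t)dt+dB_t$ and $d\hat Y_t=\hat m_t(\hat Y_t)dt+dB_t$ for $t\ge t_*$. Their outputs are $\lim Y_t/t$ and $\lim\hat Y_t/t$.*
2. *The process $Y$ has the law of $tX+W_t$, where $W$ is an independent Brownian motion.*
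3. *We have $\nabla m_t=K_t$. From any starting point, $m_t(Y_t)$ is a bounded martingale that converges to the output, and $dm_t=K_t\,dB_t$.*
4. *We have $\mathcal E=\int_{t_*}^\infty\mathbb E|\hat m_t(Y_t)-m_t(Y_t)|^2dt=2\,\mathrm{KL}(\mathrm{law}(Y)\,\|\,\mathrm{law}(\hat Y))$.*

Translations and isometric embeddings of the data do not affect this problem. Scaling the data rescales time and leaves $\mathcal E$ unchanged.

## 4 Methodology

Section 4.1 specifies the two graph models, Section 4.2 constructs the hard distribution, and Section 4.3 states the bounds.

### 4.1 Full-Rank and Spectral Graph Diffusion

As in Proposition 2 of [1], we consider topology without node features. In the full-rank model, $X$ is the adjacency matrix $\mathbf A\in\mathbb R^{n\times n}$ of a random simple labelled graph. In the spectral model, $X\in\mathbb R^n$ is the sorted spectrum of a random graph with weights in $[0,2n]$. Both output spectra are combined with the same orthogonal eigenvector matrix. In either model the reconstruction error is therefore $\|\bar{\mathbf A}_0-\hat{\mathbf A}_0\|_F$.

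**Definition 1 (Critical Accuracy).** For a given schedule, $\mathcal E_n^{\rm full}$ and $\mathcal E_n^{\rm spec}$ are the infima of $\mathcal E$ over all data distributions and score estimates in the respective model for which

$$\mathbb P(\|\bar{\mathbf A}_0-\hat{\mathbf A}_0\|_F\ge1)\ge\tfrac12 .$$

### 4.2 The Coupled Codebook Distribution

Let $C_0$ be a sufficiently large absolute integer, and let $H\to\infty$ through the integers. Set

$$L=\lceil\log^2H\rceil,\quad k=L^{C_0},\quad N=Hk^{30},\quad \kappa=k/N,$$

$$\delta=\tfrac1{200},\quad J=k^{-1+\delta},\quad \beta=J\sqrt k .$$

**Definition 2.** Let $X=(X_1,\dots,X_N)$ consist of $N$ independent *blocks*, each uniform on $\{\pm N^{-1/2}\}^N$. Each block independently receives a list of *sites*. A site $x$ has a type $a_x\in\{1,\dots,H\}$ and a codeword $\xi_x$ in the cube of its block.

1. For each $a$, with probability $\kappa/(1+H\kappa)$ the block has a *true* site of type $a$, whose codeword is $X_i$. These alternatives are exclusive and independent of $X_i$. With the remaining probability there is no true site, and the block is *empty*.
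2. For each $a$, the block has a Poisson$(\kappa e^a)$ number of *decoys* of type $a$, with independent uniform codewords.
3. Each unordered pair of sites in different blocks receives an independent *coupling* $G_{xy}$. Its law is $\mathcal N(J^2/2,J^2)$ if both sites are true, and $\mathcal N(-J^2/2,J^2)$ otherwise. Within a block, $G_{xy}=0$.

Let $\omega$ record the randomly ordered lists, with their types, codewords and couplings, but not which sites are true. The *coupled codebook distribution* $\mu_\omega$ is the law of $X$ given $\omega$.

By Bayes' rule, a set with at most one site per block is the true set with probability proportional to

$$\exp\Big(-\sum_xa_x+\sum_{\{x,y\}}G_{xy}\Big).$$

We regard codewords as unit vectors in $\mathbb R^{N^2}$.

The mechanism is as follows. During $H$ units of time, the sampler is always deciding about roughly $k$ sites. A unit perturbation of one decision passes a perturbation of size $J$ to each of the others. These have total $\ell^1$ norm $kJ=k^\delta$. Each evolves approximately as a martingale that vanishes once its decision is made, so their sum can vanish only after some of them have become large. The Euclidean norm then doubles and the cycle restarts. This gives about $H/L$ doublings in dimension $N^2=H^2\,\mathrm{polylog}\,H$.

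### 4.3 Theoretical Analysis

**Proposition 1 (Sufficient Accuracy).** *Let $\mu$ be supported in a ball of radius $R\ge1$ in $\mathbb R^d$, and let $0<\gamma<1/2$. For every schedule and every score estimate with*

$$\log(1/\mathcal E)\ge C\sqrt d\,\log(Rd/\gamma)\log(1/\gamma),$$

*we have $\mathbb P(|\bar Z_0-\hat Z_0|\ge1)\le\gamma$.*

**Remark 1.** The proof is in Appendix A.1. The bound does not depend on the Lipschitz constant of the estimate. The explicit bounds in [1] contain the integral of the inverse noise variance, which diverges at $s=0$, so our comparison is with the orders announced there.

**Proposition 2 (Necessary Accuracy).** *Let $d$ be sufficiently large and $t_*\le d^{-1/2}$. Put $D=\sqrt d/\log^Cd$. There are a distribution $\mu$ on $\{\pm1\}^d$ and a tilt $\hat\mu(dx)\propto e^{\theta\cdot x}\mu(dx)$ with the following properties, when $S$ is the exact score of $\hat\mu$.*

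1. *$|\log(d\hat\mu/d\mu)|\le e^{-D}$ and $\mathcal E\le e^{-D}$.*
2. *With probability at least $1-1/d$, the outputs $\bar Z_0,\hat Z_0\in\{\pm1\}^d$ differ in at least $D$ coordinates.*

**Remark 2.** The proof is in Appendices A.2–A.5. Since $\hat m_t(y)=m_t(y+\theta)$, the estimate has the same Lipschitz constant as the true score.

**Corollary 1 (Reconstruction Exponents).** *If $n$ is sufficiently large and $t_*\le1/n$, then*

$$\frac n{\log^Cn}\le\log\frac1{\mathcal E_n^{\rm full}}\le Cn\log n,\qquad \frac{\sqrt n}{\log^Cn}\le\log\frac1{\mathcal E_n^{\rm spec}}\le C\sqrt n\log n .$$

*Proof.* For the upper bounds, apply Proposition 1 with $\gamma=0.1$ and $(d,R)=(n^2,n)$ or $(n,2n^2)$.

For the full-rank lower bound, read $z\in\{\pm1\}^d$, with $d=\binom n2$, as a list of edge indicators. For the spectral lower bound, take $d=\lfloor n/2\rfloor$ and form a matching with weights $3i+z_i$. Its nonzero eigenvalues are $\pm(3i+z_i)$, and their order does not depend on $z$. The two maps multiply distances by $1/\sqrt2$ and $\sqrt2$. The effective terminal ratios $t_*/2$ and $2t_*$ are at most $d^{-1/2}$, so Proposition 2 applies. ∎

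**Remark 3.** For spectra of unweighted graphs, take disjoint cliques of sizes $6i-3+z_i$ and $6i-z_i$ for $i\le\sqrt n/3$, and add isolated nodes. The same argument gives the lower bound $n^{1/4}/\log^Cn$. For this class we do not close the gap to $\sqrt n$.

## 5 Conclusion

For the graph classes and schedules of Corollary 1, reproducing a sample requires score accuracy $\exp(-n^{1+o(1)})$ under full-rank diffusion and $\exp(-n^{1/2+o(1)})$ under spectral diffusion. This confirms the worst-case advantage proposed in [1] and shows that both models are superpolynomially sensitive. The results are asymptotic, with large logarithmic factors, and make no claim about particular datasets. Permutation-invariant full-rank data and unweighted spectra remain open.

## Appendix A: Proof Details

### A.1 Proof of Proposition 1

First start the process $tX+W_t$ at time zero. Lemma 3.1 and comparison with the estimator $Y_t/t$ give

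$$\mathbb E\int_t^\infty\|K_r\|_F^2\,dr=\mathbb E\operatorname{tr}K_t\le d/t.$$

By Cauchy–Schwarz, $\mathbb E\int_t^{2t}\|K_r\|dr\le\sqrt d$. Also $\|K_r\|\le R^2$. Put $\gamma'=\gamma/5$ and $M=9d/\gamma'$. Summing over dyadic intervals,

$$\mathbb E\int_0^M\|K_r\|dr\le\Gamma:=1+\sqrt d\,\lceil\log_2(MR^2)\rceil .$$

Given the past at any time, the future is the same process for the posterior, which lies in the same ball. The bound thus holds conditionally on every interval of length at most $M$.

Let $I=\int_{t_*}^{t_*+M}\|K_r(Y_r)\|dr$. Expanding $I^l$ as an ordered integral gives $\mathbb EI^l\le l!\,\Gamma^l$, which is Khasminskii's argument. Hence $I\le2\Gamma\log(2/\gamma')$ with probability at least $1-\gamma'$.

By Markov's inequality, each of the properties

$$\int_{t_*}^\infty|\hat m_t(Y_t)-m_t(Y_t)|^2dt\le\mathcal E/\gamma',\qquad \Big|\frac{Y_{t_*+M}}{t_*+M}-\lim_{t\to\infty}\frac{Y_t}t\Big|<\frac13$$

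fails with probability at most $\gamma'$. By Pinsker's inequality the two path laws are within $\gamma'$ in total variation. So with probability at least $1-5\gamma'$, the bound on $I$ holds, $\hat Y$ has both properties, and $Y$ has the second.

Let $u=\hat Y-Y$. A tilt by a vector of length at most $1/(4R)$ increases densities, and hence variances, by a factor at most $2$. As long as $|u|\le1/(4R)$, Grönwall's inequality therefore gives

$$|u_t|\le e^{2I}\sqrt{M\mathcal E/\gamma'}.$$

The hypothesis makes this smaller than $1/(4R)$, so the bound persists until $t_*+M$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Proposition 2

We work on the probability space of Definition 2, with $Y_t=tX+W_t$. Let $\mathcal F_t$ be generated by $\omega$, $X$, the true set, and $W$ up to time $t$. Since $|X|$ is constant, the functions $m$ and $K$ of $\mu_\omega$ do not depend on $t$.

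**Conventions.** We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le L^Cb$ with $C$ independent of $C_0$. We choose $C_0$ last, so that these factors are smaller than every fixed power of $k$ that occurs.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL}$. This notion survives intersections of $H^{O(1)}$ events. The functions $K$, $\nabla K$ and the levels defined below are $H^{O(1)}$-Lipschitz in $Y$. Fixed-time estimates for them thus extend to all times through a grid of mesh $H^{-C}$, with slightly relaxed thresholds.

**Levels.** Given a set $F$ of sites, call a block *free* if it contains no site of $F$. For a site $x$ in a free block $i$, define its *level*

$$\ell_x^F(t)=-a_x+\xi_x\cdot Y_t-\sum_{l=1}^N\log\cosh\frac{Y_{il}(t)}{\sqrt N}+\sum_{y\in F}G_{xy}.$$

Put $F_0=\emptyset$ and $F_{j+1}=F_j\cup\{x:\ell_x^{F_j}(j+1)\ge L\}$.

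Let $T=2L$. *Window $j$* is the interval $[j,j+T]$, for an integer $0\le j\le H$. In this window we keep $F=F_j$ fixed and consider only sites in free blocks. Write

$$\pi(\ell)=\frac1{1+e^{-\ell}},\qquad w_x=\pi'(\ell_x),\qquad \chi_x=\mathbf 1\{x\text{ is true}\}.$$

Let $\mathcal H$ be the set of sites whose level is at least $-10\log k$ at some time in the window.

We state three lemmas, deduce the proposition, and then prove the lemmas.

**Lemma A.1 (Levels).** *W.o.p. all sites of $F_j$ are true, and the following hold throughout window $j$.*

- *(a) $\ell_x(t)-\ell_x(t')=(\chi_x-\frac12)(t-t')+\xi_x\cdot(W_t-W_{t'})+O(k^{-14})$.*
- *(b) All levels are at most $CL$. For each $r\ge0$, there are $\lesssim k(1+r)$ true sites and $\lesssim ke^r$ sites in total with level at least $-r$.*
- *(c) At most $Ck$ true sites have level in $[-4,-1]$ at time $j$. At least $ck$ stay there during $[j,j+2]$.*
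- *(d) $|\mathcal H|\lesssim k^{11}$, and $|\ell_x(t)-\ell_x(t')|\le C\sqrt{L|t-t'|}+k^{-9}$ for $x\in\mathcal H$.*
- *(e) In each free block, $\sum_{x\notin\mathcal H}e^{\ell_x}\le k^{-9}$.*

*Moreover, with probability at least $1-1/(kH)$:*

- *(f) No block contains two sites of $\mathcal H$.*

Under (f), the codewords of $\mathcal H$ are orthonormal.

**Lemma A.2 (Covariance).** *W.o.p. $\|\nabla K(Y_t)\|\le k^2$ throughout window $j$. W.o.p., if (f) holds, then also*

$$K(Y_t)=\sum_{x\in\mathcal H}\tilde w_x\xi_x\xi_x^\top+\sum_{x,y\in\mathcal H}w_xG_{xy}w_y\,\xi_x\xi_y^\top+\tilde O(k^{-1+4\delta})\tag{1}$$

*in operator norm, where*

$$|\tilde w_x-w_x|\lesssim\beta,\qquad \big\|(\sqrt{w_x}\,G_{xy}\sqrt{w_y})_{x,y\in\mathcal H}\big\|\lesssim\beta.\tag{2}$$

In particular,

$$K(Y_t)=\sum_{x\in\mathcal H}w_x\xi_x\xi_x^\top+\tilde O(\beta),\qquad\|K(Y_t)\|\le\tfrac14+o(1).\tag{3}$$

**Lemma A.3 (Doubling).** *Let $u$ be a nonvanishing $C^1$ process that is a non-anticipating function of $(\omega,Y)$. W.o.p. the following implication holds. Suppose that on window $j$ we have (f), the norm $|u|$ is nondecreasing, and*

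$$|\dot u-K(Y_t)u|\le k^{-2}|u|.\tag{4}$$

*Suppose also that $|u_{j+1}|\ge(1+\frac1{3T})|u_j|$. Then $|u_{j+T}|\ge2|u_j|$.*

*Proof of Proposition 2.* First take data $\mu_\omega$ and $t_*\le1$. Let $x_0$ be the first site of type $1$, which exists w.o.p. Tilt by $\varepsilon\xi_{x_0}$, where $\varepsilon=2^{-H/(3T)}$. Then $u=\hat Y+\varepsilon\xi_{x_0}-Y$ satisfies

$$u_{t_*}=\varepsilon\xi_{x_0},\qquad \dot u=m(Y+u)-m(Y)=\bar Ku,\qquad \bar K=\int_0^1K(Y+\lambda u)\,d\lambda\succeq0 .$$

Hence $|u|$ is nondecreasing. Let $\tau$ be the first time at which $|u|=k^{-5}$, or $\int|\dot u|^2dt=1$, or $t=H$.

*Linearization.* For fixed $\lambda\in[0,1]$, the shift $\lambda(u_{t\wedge\tau}-u_{t_*})$ is adapted and has Cameron–Martin norm at most one. By Girsanov's theorem and Cauchy–Schwarz, an event of probability $p$ for $(\omega,Y)$ has probability at most $\sqrt{ep}$ after this shift.

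Apply this to the first assertion of Lemma A.2, on a grid of values of $\lambda$. The remaining shift $\lambda u_{t_*}$ is smaller than any power of $1/H$. We obtain $\|\bar K-K(Y_t)\|\le k^{-2}$ for all $t\le\tau$, w.o.p.

With probability $1-o(1)$, this bound, (f) and the three lemmas hold in every window. We work on that event. Then (4) holds up to $\tau$, and $\|\bar K\|\le1/3$. Since $|\dot u|^2\le u\cdot\dot u$, the second stopping condition is not reached. Since $|u_t|\le\varepsilon e^t$, we have $\tau>3T$.

*Growth.* Call $j$ *active* if $|u_{j+1}|\ge(1+\frac1{3T})|u_j|$. By (a), with probability at least $c$ the level of $x_0$ stays in $[-2,0]$ during $[0,2]$. Then (3) shows that $j=1$ is active.

If $j$ is active and $j+T\le\tau$, the norm doubles over window $j$. The first unit of time contributes a factor at most $e^{1/4+o(1)}<4/3$. So some integer in $(j,j+T)$ is also active. Consequently $|u|$ doubles over every interval of length $2T$ in $[1,\tau]$. The choice of $\varepsilon$ forces $\tau<H$, and so $|u_\tau|=k^{-5}$.

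*Different outputs.* During the last doubling there is a time with $|\dot u|\ge k^{-5}/(4T)$. By (3) and (4), all but $\tilde O(k^{-5-\delta})$ of $\dot u$ lies in the span of the $\lesssim k^{1+\delta}$ orthonormal codewords with $w_x\ge k^{-\delta}$. Hence $|\xi_x\cdot\dot u|\ge k^{-6}$ for some site $x$.

The first time this happens is a stopping time for the filtration of $(\omega,Y)$, and it is finite with probability at least $c$. By Lemma 3.1(3), $\dot u$ at that time is the conditional expectation of $\hat Z_0-\bar Z_0$. Since $|\xi_x\cdot(\hat Z_0-\bar Z_0)|\le2$, this quantity is at least $k^{-6}/2$ with conditional probability at least $k^{-6}/4$. In that case the outputs differ in at least $Nk^{-6}/4\ge H$ coordinates.

Fix a value of $\omega$ for which this outcome has probability at least $ck^{-6}$. Take the product of $k^7$ copies of $\mu_\omega$, and tilt each copy. The copies evolve independently, so some copy has this outcome with probability at least $1-e^{-ck}$. The log density ratio is at most $2k^7\varepsilon$ in absolute value. Lemma 3.1(4) and data processing give $\mathcal E\le4k^7\varepsilon$.

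Finally choose $H$ maximal with $k^7N^2\le d$, multiply the data by $\sqrt N$, and pad with constant coordinates. The condition on the schedule becomes $t_*\le1/N$, which follows from $t_*\le d^{-1/2}$. Since $H\ge\sqrt d/\log^Cd$, the proposition follows after enlarging $C$. ∎

### A.3 Proof of Lemma A.1

**Level dynamics.** Put $\bar\xi_i=N^{-1/2}\tanh(Y_i/\sqrt N)$. W.o.p. $|\bar\xi_i|\le|Y_i|/N=O(k^{-15})$ for all $t\le2H$. Hoeffding's inequality and a union bound give $|\xi_x\cdot X_i|=O(k^{-15})$ for all decoys. Itô's formula gives

$$d\ell_x=(\xi_x-\bar\xi_i)\cdot(X_i\,dt+dW_i)-\tfrac12(1-|\bar\xi_i|^2)\,dt.$$

The stochastic error $\int\bar\xi_i\cdot dW_i$ is common to all sites of a block, and it is $\tilde O(k^{-15})$ over a window. This proves (a).

**True sites.** Define $F_j^*$ by the same recursion as $F_j$, but admit only true sites. Generate their couplings from an array $G^*$ indexed by all pairs of blocks and independent of the types. A true site in a free block $i$ has level $V_i(j)-a_x$ at time $j$, where

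$$V_i(j)=\Lambda_i(j)+\sum_{l\in F_j^*}G^*_{il},\qquad \Lambda_i=X_i\cdot Y_i-\sum_l\log\cosh(Y_{il}/\sqrt N).$$

Condition on $X,W,G^*$ and on the blocks of $F_0^*,\dots,F_j^*$. The types of the free blocks are then independent, each constrained only by having missed the threshold so far. Every type that is still allowed has probability in $[\kappa/2,\kappa]$. Thus w.o.p. each interval $[r,r+1)$, $r\in\mathbb Z$, contains at most $2k$ true levels at time $j$.

We claim by induction that these levels are at most $L+1$. By (a), a true level moves by at most $L$ in one unit of time, w.o.p. The claim at time $j$ therefore gives $|F_{j+1}^*\setminus F_j^*|\lesssim k$. While block $i$ is free, the recursion agrees with the one in which that block is deleted, and the latter is independent of row $i$ of $G^*$. So the new couplings change $V_i$ by $\tilde O(\beta)$, which proves the claim at time $j+1$. True levels move by $O(L)$ in a window, so (b) follows for true sites.

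The processes $\Lambda_i$ are independent. They have drift $\frac12+o(1)$ and quadratic variation rate $1+o(1)$. Exponential martingale bounds give the following, w.o.p.:

- No $\Lambda_i(t)-t/10$ falls more than $L-1$ below its running maximum.
- Every $\Lambda_i$ stays below $0.6H$ on $[0,H]$.
- A constant fraction of the blocks satisfy $\Lambda_i(j)-j/10\ge-1$.

The couplings contribute $o(1)$ per step, and $|F_j^*|=o(N)$. So for at least $cN$ free blocks, the type that gives a level in $[-3,-2)$ exists and is still allowed. Hence at least $ck$ true sites have such a level. By (a), each remains in $[-4,-1]$ for two units of time on an independent Brownian event of probability at least $c$. This proves (c).

**Decoys.** Condition on $X$, $W$ and all data of the true sites. The decoys, marked with their codewords and their couplings to $F_j^*$, form independent Poisson processes. At a fixed time, a decoy of type $a$ has level $V-a$, where the law of $V$ does not depend on $a$ and $\mathbb Ee^V=1$. In each block, therefore,

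$$\mathbb E\,\#\{\text{decoys}:\ell_x\ge-r\}=\kappa\,\mathbb E\sum_{a\le V+r}e^a\le2\kappa e^r,\qquad \mathbb E\sum_{\text{decoys}}e^{\ell_x}=H\kappa=k^{-29}.\tag{5}$$

Taking $r=-L$ shows that $F_j=F_j^*$ w.o.p. Poisson tail bounds give the rest of (b). Bernstein's inequality for the Poisson sum of the terms $e^{\ell_x}\le k^{-10}$ gives (e).

By (a), a site with level $-r\le-CL$ at time $j$ enters $\mathcal H$ only on a Brownian event of probability at most $e^{-cr^2/L}\le e^{-2r}$. By (b), w.o.p. no such site enters. The Brownian modulus of continuity, with a union bound over the $e^{O(L)}$ remaining sites, gives the increment bound in (d).

Every site of $\mathcal H$ thus has level at least $-10\log k-1$ at some time in $j+L^{-2}\mathbb Z$. This bounds $|\mathcal H|$. There are $\lesssim k$ true sites with this property. By (5), the number of such decoys in a block is Poisson with mean $\lesssim k^{11}/N$. So (f) fails with probability $\lesssim k^{22}/N=k^{-8}/H$. ∎

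### A.4 Proof of Lemma A.2

Fix $t$ in window $j$. Let $\mathcal G$ be generated by the lists of sites, by $Y$ up to time $t$, and by the couplings with an endpoint in $F_j$. The recursion has inspected no other coupling.

Condition on $\mathcal G$ and on the event that all sites of $F_j$ are true. By Lemma A.1 and Markov's inequality, this last conditioning changes the full posterior by at most $e^{-cL}$ in total variation, w.o.p.

The free blocks are now independent. The odds that $x$ is true, against its block being empty, are $e^{\ell_x}$. An empty block has independent coordinates with mean $\bar\xi_i$. Given the true set, the couplings between free blocks retain their original law.

**Step 1: removing couplings of very unlikely sites.** Call $x$ *visible* if $\ell_x\ge-L$. Let $b_i$ be the true site of block $i$ if it is visible, and $b_i=0$ otherwise. Let $|b|$ be the number of nonzero $b_i$. Let $G'$ collect the couplings between free blocks that have an invisible endpoint.

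Condition also on $b$ and on any four coordinates of $X$. W.o.p. every coordinate of $Y_t$ is at most $\sqrt N$ in absolute value, so an empty block gives each pattern of four signs probability at least $c$. The blocks remain independent, and an invisible site $x$ is true with probability at most $Ce^{\ell_x}$.

Let $\mathcal Z$ be the density of $G'$ with respect to independent $\mathcal N(-J^2/2,J^2)$ variables. It is the average of $\prod e^{G'_{xy}}$ over an independent copy of the true set. Given the actual true set, each factor has mean $e^{J^2}$ if both endpoints are true, and mean $1$ otherwise. Hence

$$\mathbb E[\mathcal Z\mid\text{true set}]\le\sum_Ue^{J^2|U|(|U|+|b|)}\prod_{x\in U}Ce^{\ell_x},$$

where $U$ ranges over sets of invisible true sites.

By (b), there is $\bar k\lesssim k$ such that $|b|\le\bar k$ and the $l$-th largest invisible true level is at most $1-l/\bar k$. Averaging this bound with $\ell_x\le-L$ gives

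$$\sum_{x\in U}\ell_x\le-\frac{L-1}2|U|-\frac{|U|^2}{4\bar k}.$$

Since $J^2\bar k=o(1)$, the sum over $U$ is at most $(1+Ce^{-L/2})^N\le1+e^{-cL}$. On the exceptional event, the conditional mean of $\mathcal Z$ is at most $e^{J^2N^2}$. Jensen's inequality yields $\mathbb E\log\mathcal Z\le e^{-cL}$.

Given $b$, the couplings between visible sites are independent of $G'$ and $X$. By Pinsker's inequality, $G'$ is therefore independent of $b$, those couplings and the four coordinates, up to average total variation $e^{-cL}$. Now use Markov's inequality and a union bound over coordinates. W.o.p., forgetting $G'$ changes every posterior moment of $X$ of degree at most four by at most $e^{-cL}$.

After $G'$ is forgotten, $b$ has law

$$\nu(b)\propto q(b)\exp\Big(\sum_{i<l}G_{b_ib_l}\Big),\qquad G_{0\,\cdot}=0,$$

where $q=\bigotimes q_i$ is its product law before the visible couplings are revealed. Given $b$, the blocks $X_i$ are independent.

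**Step 2: bounds on the remaining couplings.** All sites in Steps 2 and 3 are visible. Write $q_x=q(b_i=x)$ and $h_x(b)=\sum_lG_{xb_l}$. By (b), there are $e^{O(L)}$ sites, every state of a block has $q_i$-probability at least $e^{-O(L)}$, and $\sum q_x\lesssim k$. W.o.p.,

$$\max|G_{xy}|\lesssim J,\qquad\|(\sqrt{q_x}\,G_{xy}\sqrt{q_y})\|\lesssim\beta.\tag{6}$$

For the second bound we use the Gaussian series inequality [20]: for symmetric $p\times p$ matrices $M_l$ and independent standard normals $\zeta_l$,

$$\mathbb P\Big(\Big\|\sum\zeta_lM_l\Big\|\ge r\Big)\le2p\exp\Big(-\frac{r^2}{2\|\sum M_l^2\|}\Big).$$

Here $\|\sum M_l^2\|\le J^2\sum q_x$, and the matrix of means has norm at most $J^2\sum q_x$. The same argument with the weights $w_x$ on $\mathcal H$ gives the second part of (2).

Under the joint law, $|b|\lesssim k$ and $\|h(b)\|_\infty\lesssim\beta$, except with probability $e^{-L^3}$. This follows from a Chernoff bound and then Gaussian tails given $b$. So w.o.p. these bounds hold outside a set of $\nu$-measure $e^{-L^2}$. All functions below are bounded by $e^{O(L)}$, so that set contributes negligibly.

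For a unit vector $u$, the function $\mathbb E[u\cdot X\mid b]$ differs from its value at $b=0$ by at most $2\sqrt{|b|}$. The conditionally centered part of $u\cdot X$ has fourth moment $O(1)$. So every unit linear functional has centered fourth moment $\lesssim k^2$. Since $\nabla K$ is the third cumulant tensor, Hölder's inequality gives $\|\nabla K\|\lesssim k^{3/2}$. This proves the first assertion.

**Step 3: expansion of the covariance.** Consider additive functions $f=\sum_if_i(b_i)$, with each $f_i$ centered under $q_i$. Put $\|f\|_q^2=\operatorname{Var}_qf$. For a vector indexed by sites, put $|h|_q^2=\sum q_xh_x^2$ and $h_0=0$. Let $\|f\|_q\le1$, and define

$$\Psi_f(h)=\sum_i\frac{\mathbb E_{q_i}[f_i\,e^{h_{b_i}}]}{\mathbb E_{q_i}e^{h_{b_i}}}.$$

Then $\sum_i\mathbb E_\nu[f_i\mid b_{-i}]=\Psi_f(h(b))$. Second derivatives of $\Psi_f$ are sums of third cumulants. So, for $\|h\|_\infty\le1$, Cauchy–Schwarz gives

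$$|\nabla^2\Psi_f(h)[h',h'']|\le C\|h'\|_\infty|h''|_q.\tag{7}$$

Split $\Psi_f(h(b))=\mathsf Gf+r_f$, where $\mathsf Gf=\sum_xq_xf_{i(x)}(x)h_x(b)$ is the linear term. The function $\mathsf Gf$ is additive. By (6) and (7), $\|\mathsf Gf\|_q\lesssim\beta$ and $|r_f|\lesssim\sqrt k\beta^2$. For every function $\varphi$ of $b$,

$$\operatorname{Cov}_\nu(f,\varphi)=\mathcal D(f,\varphi)+\operatorname{Cov}_\nu(\mathsf Gf+r_f,\varphi),\qquad\mathcal D(f,\varphi)=\sum_i\mathbb E_\nu\operatorname{Cov}_\nu(f_i,\varphi\mid b_{-i}).\tag{8}$$

The conditional laws have densities $1+\tilde O(\beta)$ with respect to $q_i$. So $\mathcal D=\operatorname{Cov}_q+\tilde O(\beta)$ on additive functions of norm at most one. Taking $\varphi=f$ in (8) and maximizing over $f$ gives

$$\operatorname{Var}_\nu f\le2\|f\|_q^2.\tag{9}$$

Next take $\varphi=r_{f'}$ with $\|f'\|_q\le1$. Fix $b$ and put $\psi=\nabla\Psi_{f'}(h(b))-\nabla\Psi_{f'}(0)$. By (7), $\sum\psi_x^2/q_x\lesssim\beta^2$. Then (6) gives $|G\psi|_q\lesssim\beta^2$.

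If $b_i$ is replaced by $y$, then by (7) the function $r_{f'}$ changes by

$$(G\psi)_y-(G\psi)_{b_i}+\tilde O(J^2\sqrt k).$$

The last term has conditional variance $\lesssim J^4k\,q_i(b_i\ne0)$. Summing over $i$ by Cauchy–Schwarz gives $|\mathcal D(f,r_{f'})|\lesssim\beta^2+J^2k\lesssim\beta^2$. By (8) and (9), $|\operatorname{Cov}_\nu(f,r_{f'})|\lesssim k\beta^4$.

Applying (8) to $f$ and then to $\mathsf Gf$, we conclude that

$$\operatorname{Cov}_\nu(f,f')=\mathcal D(f,f')+\operatorname{Cov}_q(\mathsf Gf,f')+\tilde O(k\beta^4).\tag{10}$$

**Step 4: linear functionals.** Assume (f), and let $|u|=1$. By (e), the mean conditional variance of $u\cdot X$ given $b$ is $O(k^{-9})$. Up to a constant, its conditional mean differs from

$$\sum_{x\in\mathcal H}(u\cdot\xi_x)\mathbf 1\{b_{i(x)}=x\}$$

by an additive function of norm $O(k^{-4})$. By (9), both errors are negligible.

For visible $x\in\mathcal H$, (e) gives $q_x(1-q_x)=w_x(1+O(k^{-9}))$. Invisible sites have $w_x\le e^{-L}$. On these indicator functions, $\mathcal D$ is diagonal with entries $w_x+\tilde O(\beta)$. By (6) and (e), the second term of (10) has matrix $(w_xG_{xy}w_y)$, up to operator norm $O(k^{-4})$. Since $k\beta^4=k^{-1+4\delta}$, this proves (1) and (2). ∎

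### A.5 Proof of Lemma A.3

We first show that a perturbation cannot stay bounded if it has a large $\ell^1$ norm on the undecided sites.

**Lemma A.4.** *Fix $t_0\in[j,j+2]$. Let $\Delta$ be a $C^1$ process adapted to $\mathcal F_t$, possibly enlarged by independent randomness. W.o.p., if (f) holds and $|\Delta|\le4$ and $|\dot\Delta-K(Y_t)\Delta|\le4k^{-2}$ on $[t_0,t_0+L]$, then at time $t_0$*

$$\sum_{x:\,w_x\ge k^{-\delta}}w_x|\xi_x\cdot\Delta|\lesssim1+k^{2\delta}(|\Delta|+k^{-1})^{1/16}.$$

*Proof.* The index set is known at time $t_0$. We may assume that it consists of $\lesssim k^{1+\delta}$ sites in distinct blocks. At time $t_0+r$, put

$$W^x_r=\xi_x\cdot(W_{t_0+r}-W_{t_0}),\qquad\tilde\ell_x=\ell_x(t_0)+(\chi_x-\tfrac12)r+W^x_r,\qquad\vartheta_x=\chi_x-\pi(\tilde\ell_x).$$

Itô's formula gives $d\vartheta_x=-\pi'(\tilde\ell_x)(\vartheta_x\,dr+dW^x)$. By (a) and (3), the coordinates $\varphi_x=\xi_x\cdot\Delta$ satisfy

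$$\dot\varphi_x=\pi'(\tilde\ell_x)\varphi_x+e_x,\qquad|e|\lesssim\beta|\Delta|+k^{-2}.$$

Let $\epsilon_x$ be the initial sign of $\vartheta_x\varphi_x$, and put $\Phi=\sum\epsilon_x\vartheta_x\varphi_x$. The main drift terms cancel:

$$d\Phi=\sum\epsilon_x\vartheta_xe_x\,dr-\sum\epsilon_x\pi'(\tilde\ell_x)\varph_x\,dW^x.$$

Stop the martingale term when $|\Delta|$ exceeds $4$. Its quadratic variation is at most $L$, so it is $\tilde O(1)$ w.o.p.

Given the past at $t_0$, the $\vartheta_x$ are independent and bounded by one, and

$$\mathbb E\vartheta_x^2\le\mathbb Ee^{-(\chi_x-1/2)\tilde\ell_x}\le k^{\delta/2}e^{-r/8}.$$

Bernstein's inequality gives $|\vartheta|\lesssim1+k^{1/2+\delta}e^{-r/16}$ for all $r\le L$, w.o.p. In particular, $|\Phi|\lesssim1$ at $r=L$. By (3),

$$|\Delta_{t_0+r}|\le\min\{4,(|\Delta_{t_0}|+k^{-1})e^r\}\le4(|\Delta_{t_0}|+k^{-1})^{1/16}e^{r/16}.$$

Thus the total drift of $\Phi$ is $\lesssim1+k^{2\delta}(|\Delta_{t_0}|+k^{-1})^{1/16}$. The initial value of $\Phi$ obeys the same bound. Finally, $|\vartheta_x|\ge w_x$ at $r=0$. ∎

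*Proof of Lemma A.3.* Normalize $|u_j|=1$. Let $\mathcal B$ be the event that the hypotheses hold but $|u|\le2$ throughout the window. We intersect $\mathcal B$ with the w.o.p. events of Lemmas A.1 and A.2 and of Steps 1–3 below. For $x\in\mathcal H$ define

$$f_x=\xi_x\cdot u,\qquad v_x=w_xf_x,\qquad h=Gv,\qquad g=f+h.$$

By Lemma A.4 with $\Delta=u$, at all times of the grid $j+L^{-2}\mathbb Z$ in $[j,j+2]$,

$$\sum_{x:\,w_x\ge k^{-\delta}}|v_x|\lesssim k^{2\delta}.\tag{11}$$

We will also use a consequence of (2). If $R$ consists of at most $Ck$ sites with $w_x\ge c$, then for every vector $z$ on $\mathcal H$,

$$|(Gz)_R|\lesssim\beta\,|z/\sqrt w|,\qquad\|(Gz)_R\|_1\lesssim k^\delta|z/\sqrt w|.\tag{12}$$

**Step 1: the vector $v$ varies in time.** By (3) and (4), $\dot u=\sum v_x\xi_x+\tilde O(\beta)$. So for $t\ge t_1$ in $[j,j+2]$, up to a Euclidean error $\tilde O(\beta)$,

$$v_x(t)=M_x(t)v_x(t_1),\qquad M_x(t)=\frac{w_x(t)}{w_x(t_1)}\exp\int_{t_1}^tw_x .$$

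By hypothesis $|\dot u|\ge1/(3T)$ somewhere in $[j,j+1]$. By (d), the preceding grid time $t_1$ has $|v(t_1)|\ge c/T$.

By (a), at each grid step $|\ell_x|$ increases by at least $4/L$ on a Brownian event of conditional probability at least $c$. W.o.p. this happens within $L$ steps, for every starting grid time and every site with $w_x\ge k^{-\delta}$ at that time.

The function $-\log\pi'(\ell)=\log4+2\log\cosh(\ell/2)$ is even and convex. Such a step therefore lowers $\log M_x$ by at least $2\log\cosh(2/L)-L^{-2}/4\ge3L^{-2}$. At one of its endpoints, $|M_x-1|\ge L^{-2}$.

Sites with $w_x<k^{-\delta}$ contribute at most $2k^{-\delta}$ to $|v(t_1)|$. Summing squares over the other sites and the $L$ times, we find a grid time $t_2\in[t_1,t_1+1/L]$ with

$$|v(t_2)-v(t_1)|\gtrsim1.\tag{13}$$

**Step 2: the couplings spread this variation.** Let $R_0$ be the set of true sites whose level stays in $[-4,-1]$ during $[j,j+2]$. By (c), $ck\le|R_0|\le Ck$. Given the true set, both $R_0$ and $\mathcal H$ are determined without inspecting the couplings between free blocks.

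For a fixed unit vector $z$, replace $G$ by its centered version. Then $\|(Gz)_{R_0}\|_1$ has mean at least $cJk$, and it is $CJ\sqrt k$-Lipschitz in the underlying standard normals. So it is at least half its mean, except with probability $e^{-ck}$.

The unit vectors on $\mathcal H$ with at most $2\sqrt k$ nonzero entries have a $k^{-2}$-net of size $e^{O(\sqrt k\log k)}$. For these vectors, the net error and the means $\pm J^2/2$ contribute $o(Jk)$. Hence w.o.p.

$$\|(Gz)_{R_0}\|_1\ge ck^\delta|z|\quad\text{whenever }z\text{ has at most }2\sqrt k\text{ nonzero entries}.\tag{14}$$

At each of $t_1,t_2$, remove from $v$ its $\lfloor\sqrt k\rfloor$ largest entries in absolute value among the sites with $w_x\ge k^{-\delta}$. By (11), the remainder $v^\circ$ satisfies

$$|v^\circ/\sqrt w|^2\lesssim k^{-\delta}+k^{5\delta-1/2}\lesssim k^{-\delta}.$$

Apply (14) to the difference of the removed parts and (12) to the remainders. With (13), this gives

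$$\|(h(t_2)-h(t_1))_{R_0}\|_1\gtrsim k^\delta.\tag{15}$$

**Step 3: a time at which $g$ has large $\ell^1$ norm.** Let $R(t_0)$ consist of the true sites with $|f_x(j)|\le k^{-1/2}$ whose level stays in $[-4,-1]$ during $[j,t_0]$. This set is $\mathcal F_{t_0}$-measurable.

Let $R\subseteq R(t_0)$. By (11), $|f_R(j)|^2\lesssim k^{2\delta-1/2}$. By (d), the levels in $R$ stay within $o(1)$ of $[-4,-1]$ up to time $t_0+L^{-2}$. Up to that time, (1)–(4) and (12) give

$$|f_R|\lesssim k^{\delta-1/4},\qquad|h_R|\lesssim\beta,\qquad\dot f_x=w_xg_x+e_x,\qquad\|e_R\|_1\le1.\tag{16}$$

For the last bound, note that $\|e_R\|_1\lesssim\sqrt k\,(\beta|f_R|+k^{-1+4\delta})$.

Take $R=R(j+2)$. By (11), $|R_0\setminus R|\lesssim k^{1/2+2\delta}$. These sites contribute $\lesssim k^{1/4+\delta}\beta$ to (15), so (15) also holds on $R$. Since $h=g-f$, (16) then gives a constant $C_1$ and a time $t\in[t_1,t_2]$ with $\|g_R(t)\|_1\ge2L^{-C_1}k^\delta$.

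Let $k^{-1}\le\eta\le L^{-2}$. By (d), $|(v(t)-v(t_0))/\sqrt w|\lesssim\sqrt\eta$ on $[t_0,t_0+\eta]$. So (12) and (16) give, for any $R\subseteq R(t_0)$,

$$\sup_{t\in[t_0,t_0+\eta]}\|g_R(t)-g_R(t_0)\|_1\le2\eta\|g_R(t_0)\|_1+L^{C_2}\sqrt\eta\,k^\delta.\tag{17}$$

Fix $\eta=L^{-2(C_1+C_2+2)}$. On $\mathcal B$ there is then a time $t_0\in j+\eta\mathbb Z$, with $j\le t_0\le j+2-\eta$, such that

$$\|g_{R(t_0)}(t_0)\|_1\ge L^{-C_1}k^\delta.\tag{18}$$

**Step 4: resampling.** Fix a deterministic $t_0$ on this grid, and let $\mathcal B_0$ be the intersection of $\mathcal B$ with (18). It suffices to show that $\mathbb P(\mathcal B_0)\le e^{-cL}$. Write $R=R(t_0)$. We may assume that its sites lie in distinct blocks.

Let $\phi$ be the symmetric tent function on $[t_0,t_0+\eta]$ with height $\sqrt\eta/2$. Given $\mathcal F_{t_0}$, the variables $\zeta_x=\int\dot\phi\,\xi_x\cdot dW$, $x\in R$, are independent standard normals. Take independent copies $\zeta_x'$ and define

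$$W'=W+\phi\sum_{x\in R}(\zeta_x'-\zeta_x)\xi_x .$$

Primes will mark quantities computed from $W'$. The two experiments are independent and identically distributed given $\mathcal F_{t_0}$ and $W-\phi\sum\zeta_x\xi_x$. Therefore

$$\mathbb P(\mathcal B_0)^2\le\mathbb P(\mathcal B_0\cap\mathcal B_0').$$

We work on $\mathcal B_0\cap\mathcal B_0'$ and assume that $\max|\zeta'_x-\zeta_x|\le L$, which holds w.o.p.

Put $\Delta=u'-u$ and $\varphi_x=\xi_x\cdot\Delta$. Levels outside the blocks of $R$ are unchanged, so $\mathcal H'=\mathcal H$. By (3), $|\dot\Delta|\le|\Delta|+|f_R|+\tilde O(\beta)$. On $[t_0,t_0+\eta]$, (16) and (12) thus give

$$|\Delta|\lesssim k^{\delta-1/4},\qquad\|(h'-h)_R\|_1\lesssim k^{2\delta-1/4}.\tag{19}$$

Since $c\le\pi''\le1$ on $[-5,-\frac12]$, (a) gives, for $x\in R$,

$$w_x'-w_x=\rho_x(t)\phi(t)(\zeta'_x-\zeta_x)+O(k^{-14}),\qquad c\le\rho_x\le1 .$$

Subtracting the two versions of (16) yields

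$$\dot\varphi_x=w_x'\varphi_x+\rho_x\phi\,(\zeta'_x-\zeta_x)g_x+\tilde e_x,\qquad\|\tilde e_R\|_1\le C .$$

Integrate from $\varphi_x(t_0)=0$. By (17) and (18), $g_R$ moves by at most $3L^{-2}\|g_R(t_0)\|_1$ in $\ell^1$. Hence

$$\|\varphi_R(t_0+\eta)\|_1\ge\eta^{3/2}\Big(c\sum_{x\in R}|\zeta'_x-\zeta_x|\,|g_x(t_0)|-\frac CL\|g_R(t_0)\|_1\Big)-C.$$

The vector $g_R(t_0)$ depends on the future only through $\mathcal H$. Restrict the sum defining $h(t_0)$ to the sites with $\ell_y(t_0)\ge-10\log k$. This makes the vector $\mathcal F_{t_0}$-measurable, and by (12) it changes it by at most $k^{-4}$ in $\ell^1$.

By (16) and (18), this vector has Euclidean norm at most one and $\ell^1$ norm $\gtrsim k^\delta$. Gaussian concentration therefore gives $\sum|\zeta'_x-\zeta_x||g_x(t_0)|\ge c\|g_R(t_0)\|_1$ w.o.p. We conclude that

$$\sum_{x\in R}w_x|\xi_x\cdot\Delta|\gtrsim k^\delta\qquad\text{at time }t_0+\eta.\tag{20}$$

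From time $t_0+\eta$ onward, $Y'=Y$. For the rest of the window we thus have $|\Delta|\le4$ and $|\dot\Delta-K(Y_t)\Delta|\le4k^{-2}$. Moreover, $\Delta$ is adapted to the filtration enlarged by $\zeta'$. By Lemma A.4 and (19), w.o.p. the left side of (20) is

$$\lesssim1+k^{2\delta+(\delta-1/4)/16}\lesssim1,$$

because $\delta=1/200$. For $C_0$ large this contradicts (20). So $\mathbb P(\mathcal B_0\cap\mathcal B_0')\le e^{-cL}$, and a union bound over the $\tilde O(1)$ choices of $t_0$ proves the lemma. ∎
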